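\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\sd}{\ensuremath{\mathit{SD}}}
\newcommand{\cp}{\ensuremath{\mathit{CP}}}

\title{Equal treatment of equals, \sd-efficiency and weak strategyproofness
are incompatible under multi-unit demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random assignment when each of $n\ge2$ agents with strict preferences
receives $c\ge2$ objects and allocations are compared by stochastic dominance
(\sd). It is known that an \sd-efficient and weakly \sd-strategyproof rule
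cannot be both anonymous and neutral. We prove that it cannot even treat
equals equally. Nor can it be weakly \sd{} envy-free, or approximate \sd{}
envy-freeness with a factor of $1/(2c-1)$ or more. For two agents we construct
rules that achieve every smaller factor, and for two agents and $c\ge4$ we
show that one agent must be a near-dictator. For single-unit demands and at
least four agents, every \sd-efficient rule that treats equals equally can be
manipulated by two agents who both obtain a strict \sd{} improvement.
\end{abstract}

\section{Introduction}

Many allocation tasks, such as distributing shifts among workers or papers
among referees, require giving every agent the same number of indivisible
objects on the basis of reported rankings. A deterministic rule has to
discriminate between agents who submit the same ranking. Lotteries offer a way
out, and the least one expects of them is \emph{equal treatment of equals}:
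identical reports lead to identical chances.

To discuss efficiency and incentives, rankings of objects must be extended to
random allocations. The usual extension is \emph{stochastic dominance (\sd)},
under which an allocation is at least as good as another if it is so for all
additive utilities compatible with the ranking. A rule is \emph{\sd-efficient}
if its outcomes admit no Pareto improvement in this sense. It is \emph{weakly
\sd-strategyproof} if no misreport gives an agent a strict \sd{} improvement.

When every agent receives one object, these requirements are compatible. The
probabilistic serial rule ($PS$) of \citet{BoMo01} satisfies all three and is
also \sd{} envy-free. With $c\ge2$ objects per agent, three impossibilities are
known. \citet{Koji09} showed that an \sd-efficient and weakly \sd-strategyproof
rule cannot be \sd{} envy-free. \citet{Aziz14} showed that it cannot be both
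anonymous and neutral. \citet{AzKa17}, whose paper contains the latter result,
also showed that equal treatment of equals and \sd-efficiency are incompatible
with full \sd-strategyproofness. Each theorem thus assumes more than the three
basic requirements. \citet{Aziz14} asked whether neutrality can be removed from
his theorem, and from its analogue for single-unit demands and weak
group-strategyproofness.

Group manipulation under single-unit demands was also studied by
\citet{Bade16} and \citet{Zhan19}, whose impossibilities need only ex post
efficiency. Bade uses a more demanding notion of group-strategyproofness, and
Zhang imposes fairness conditions beyond equal treatment of equals. In
randomized voting, \citet{Bran26} recently removed neutrality from the
impossibility of \citet{BBEG18} and showed that power must be concentrated in
small coalitions. These voting results use profiles outside the assignment
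domain and do not imply impossibilities for it.

\paragraph{Contributions}
We prove that for all $n\ge2$ and $c\ge2$, no rule satisfies equal treatment of
equals, \sd-efficiency and weak \sd-strategyproofness (Theorem~\ref{th:ete}).
So neutrality can be dropped and anonymity weakened at the same time, and the
three multi-unit impossibilities above become special cases. The only
efficiency we use is the absence of mutually beneficial trades between two
agents.

The unavoidable unfairness is large. Every \sd-efficient and weakly
\sd-strategyproof rule has a profile at which two agents have the same $c$
favourite objects and one of them receives more than $c-\frac12$ units of these
(Theorem~\ref{th:envy}). This profile violates weak \sd{} envy-freeness, and
also approximate \sd{} envy-freeness with any factor of at least $1/(2c-1)$.
For single-unit demands and $n\ge4$, we reduce the fairness assumptions of
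Aziz's second theorem to equal treatment of equals (Theorem~\ref{th:group}).
For two agents and $c\ge4$, we show without any fairness assumption that one
fixed agent can always secure more than $c-1$ units of any $c$ objects
(Theorem~\ref{th:dictator}).

Finally, we give a family of two-agent rules that attains every factor below
$1/(2c-1)$ and comes arbitrarily close to treating equals equally
(Theorem~\ref{th:cp}). For two agents, Theorems~\ref{th:ete} and~\ref{th:envy}
are therefore tight.

Without neutrality, the axioms no longer tell us the outcome at convenient
symmetric profiles. We instead place the objects on a circle and use profiles
at which efficiency forces each agent to receive a half circle. The argument
that follows is reminiscent of the dictatorship result of \citet{ScVo02} for
location on networks with cycles, but does not rely on it. The ideas of adding
agents with private objects and of cloning agents are taken from
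\citet{Aziz14}.

\section{Preliminaries}

\paragraph{Random assignment problem}
There is a set $N=\{1,\dots,n\}$ of agents and a set $O$ of $nc$ objects. Agent
$i$ has a strict linear order $\succ_i$ on $O$, which we list from best to
worst. The \emph{upper contour sets} of an order are the sets of its $k$ best
objects for $k=1,\dots,nc$. The one of size $c$ is its \emph{top set}.

An \emph{allocation} is a vector $x\in[0,1]^O$ whose entries sum to $c$. We
write $x(U)=\sum_{o\in U}x(o)$. A \emph{random assignment} $p$ consists of
allocations $p(1),\dots,p(n)$ with $\sum_i p(i)(o)=1$ for each object $o$. A
\emph{rule} maps every profile of orders to a random assignment.

We write $x\succsim_i^{\sd}y$ if $x(U)\ge y(U)$ for all upper contour sets $U$
of $\succ_i$. This relation is antisymmetric, so its strict part
$x\succ_i^{\sd}y$ holds exactly when $x\succsim_i^{\sd}y$ and $x\ne y$.

A rule satisfies \emph{equal treatment of equals} if agents who report the same
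order receive the same allocation. It is \emph{anonymous} if it commutes with
permutations of the agents, and \emph{neutral} if it commutes with permutations
of the objects. Anonymity implies equal treatment of equals.

\paragraph{Envy-freeness}
For $0<\alpha\le1$, an assignment $p$ is \emph{$\alpha$-\sd{} envy-free} if
$p(i)(U)\ge\alpha\,p(j)(U)$ for all agents $i,j$ and all upper contour sets $U$
of $\succ_i$. The case $\alpha=1$ is \emph{\sd{} envy-freeness}, which implies
equal treatment of equals. The assignment is \emph{weakly \sd{} envy-free} if
there are no $i,j$ with $p(j)\succ_i^{\sd}p(i)$. Here and below, a rule has a
property of assignments if all its outcomes have it.

\paragraph{Economic efficiency}
An assignment $p$ is \emph{\sd-efficient} if no assignment $q\ne p$ satisfies
$q(i)\succsim_i^{\sd}p(i)$ for all $i$. It is \emph{bilaterally efficient} if
there are no agents $i,j$ and objects $a,b$ such that
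\[
a\succ_i b,\qquad b\succ_j a,\qquad p(i)(b)>0,\qquad p(j)(a)>0.
\]
Two such agents would both gain by exchanging small equal amounts of $a$ and
$b$. Hence \sd-efficiency implies bilateral efficiency.

When $n=2$, we identify an assignment with the allocation $x$ of agent~1.
Bilateral efficiency then says that
\begin{equation}\label{eq:trade}
a\succ_1 b\ \text{ and }\ b\succ_2 a
\quad\Longrightarrow\quad x(a)=1\ \text{ or }\ x(b)=0.
\end{equation}

\begin{example}\label{ex:path}
Let $n=c=2$ and take the orders
\[
1:\ o_2,o_1,o_3,o_4 \qquad\qquad 2:\ o_1,o_2,o_4,o_3.
\]
Up to names, these are the two orders that \citet{BoMo01} use to show that
random priority is not \sd-efficient. The allocations satisfying
\eqref{eq:trade} are $(1-s,1,s,0)$ and $(0,1-s,1,s)$ for $s\in[0,1]$. They form
a path from $\{o_1,o_2\}$ through $\{o_2,o_3\}$ to $\{o_3,o_4\}$, along which
agent~1 becomes worse off and agent~2 better off.
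\end{example}

\paragraph{Strategyproofness}
A rule $f$ is \emph{weakly \sd-strategyproof} if there are no profile $\succ$,
agent $i$ and order $\succ_i'$ with
$f(\succ_i',\succ_{-i})(i)\succ_i^{\sd}f(\succ)(i)$. The stronger property of
\emph{\sd-strategyproofness} demands
$f(\succ)(i)\succsim_i^{\sd}f(\succ_i',\succ_{-i})(i)$ in all cases. A rule is
\emph{weakly \sd{} group-strategyproof} if no nonempty coalition ever has a
joint misreport that gives each member a strict \sd{} improvement.

\section{General impossibilities}

Our main result is the following.

\begin{theorem}\label{th:ete}
Let $n\ge2$ and $c\ge2$. No rule satisfies equal treatment of equals,
\sd-efficiency and weak \sd-strategyproofness. This remains true when
\sd-efficiency is weakened to bilateral efficiency.
\end{theorem}

The main work concerns two agents. Until the end of the proof of
Lemma~\ref{lem:end}, let $n=2$ and $c\ge2$, and let $f$ be bilaterally
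efficient and weakly \sd-strategyproof. We assume no fairness property.

Fix a labelling $o_1,\dots,o_{2c}$ of the objects, with indices read modulo
$2c$. View $o_j$ as the arc $[j-1,j]$ of a circle of circumference $2c$. For
real $t$, let $x^t$ give agent~1 the fraction of each object that is covered by
the arc $[t,t+c]$. Thus, for an integer $l$ and $s\in[0,1]$, the allocation
$x^{l+s}$ consists of $1-s$ of $o_{l+1}$, all of $o_{l+2},\dots,o_{l+c}$, and
$s$ of $o_{l+c+1}$. For integers $l$ and $r$, define the orders
\begin{align*}
L_l&:\quad o_{l+c},o_{l+c-1},\dots,o_{l+1}\ \big|\
      o_{l+c+1},o_{l+c+2},\dots,o_{l+2c},\\
M_r&:\quad o_{r-c+1},o_{r-c+2},\dots,o_r\ \big|\
      o_{r+c},o_{r+c-1},\dots,o_{r+1},
\end{align*}
where the bar marks the end of the top set. The best assignment for agent~1
with order $L_l$ is $x^l$, and the best one for agent~2 with order $M_r$ is
$x^r$. The profile in Example~\ref{ex:path} is $(L_0,M_2)$.

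A \emph{window} is a pair of integers $(l,r)$ with $l\le r\le l+c$. It divides
the objects into four possibly empty blocks:
\begin{align*}
A&=\{o_{l+1},\dots,o_r\}, & S&=\{o_{r+1},\dots,o_{l+c}\},\\
B&=\{o_{l+c+1},\dots,o_{r+c}\}, & Z&=\{o_{r+c+1},\dots,o_{l+2c}\}.
\end{align*}
We have $|A|=|B|=r-l$ and $|S|=|Z|=c-(r-l)$.
\begin{itemize}
\item An order of agent~1 \emph{fits} the window if its top set is $S\cup A$
and it agrees with $L_l$ within $A$ and within $B$. A fitting order of agent~1
is \emph{sorted} if it lists the blocks in the sequence $S,A,B,Z$.
\item An order of agent~2 \emph{fits} the window if its top set is $Z\cup A$
and it agrees with $M_r$ within $A$ and within $B$. A fitting order of agent~2
is \emph{sorted} if it lists the blocks in the sequence $Z,A,B,S$.
\end{itemize}
A profile is \emph{admissible} for the window if both orders fit and at least
one is sorted. Both $L_l$ and $M_r$ are sorted.

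If $l\le t<t'\le r$, then passing from $x^t$ to $x^{t'}$ replaces some of
agent~1's probability on $A$ by probability on $B$, and does the reverse for
agent~2. Every fitting order ranks all of $A$ above all of $B$. This gives the
following.

\begin{observation}\label{obs:mono}
Let $(l,r)$ be a window and $l\le t<t'\le r$. With any fitting order, agent~1
strictly \sd-prefers the assignment $x^t$ to $x^{t'}$. With any fitting order,
agent~2 strictly \sd-prefers the assignment $x^{t'}$ to $x^t$.
\end{observation}

\begin{lemma}\label{lem:window}
For each window $(l,r)$ there is a unique number $\tau(l,r)\in[l,r]$ such that
$f$ returns $x^{\tau(l,r)}$ at every admissible profile.
\end{lemma}

\begin{proof}
Let $x$ be the outcome at an admissible profile. We first show that $x=x^t$ for
some $t\in[l,r]$.

For each $s\in S$ there are $c$ objects $o$ with $s\succ_1 o$ and $o\succ_2 s$:
take $A\cup Z$ if $\succ_1$ is sorted, and $B\cup Z$ if $\succ_2$ is sorted. If
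$x(s)<1$, then by \eqref{eq:trade} $x$ vanishes on these $c$ objects, and so
$x(O)<c$. Hence $x(s)=1$.

For each $z\in Z$ there are $c$ objects $o$ with $o\succ_1 z$ and $z\succ_2 o$:
take $S\cup B$ if $\succ_1$ is sorted, and $S\cup A$ if $\succ_2$ is sorted. If
$x(z)>0$, then by \eqref{eq:trade} $x$ equals $1$ on these $c$ objects, and so
$x(O)>c$. Hence $x(z)=0$.

The two agents have opposite orders within $A$ and within $B$. So
\eqref{eq:trade} yields
\begin{align*}
x(o_j)>0&\ \Longrightarrow\ x(o_k)=1 &&\text{for } l<j<k\le r,\\
x(o_k)>0&\ \Longrightarrow\ x(o_j)=1 &&\text{for } l+c<j<k\le r+c.
\end{align*}
Put $t=l+x(B)\in[l,r]$. Then $x(A)=c-|S|-x(B)=r-t$. By the two implications,
agent~1's share of $A$ is given by the arc $[t,r]$ and his share of $B$ by the
arc $[l+c,t+c]$. Thus $x=x^t$, and $t$ is determined by $x$.

Now consider two admissible profiles that differ in the order of only one
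agent. If their values of $t$ differed, then by Observation~\ref{obs:mono} this
agent would strictly prefer the same one of the two outcomes under both orders,
and could manipulate at the other profile. So the values agree. Finally, any
admissible profile can be turned into $(L_l,M_r)$ by at most two such changes.
Keep a sorted order fixed while replacing the other one, and then replace the
order that was kept.
\end{proof}

The function $\tau$ is periodic in the sense that
$\tau(l+2c,r+2c)=\tau(l,r)+2c$. The construction also has a \emph{mirror
symmetry}. Exchanging the names of the agents and relabelling each $o_j$ as
$o_{1-j}$ turns $L_l$ into $M_{-l}$, $M_r$ into $L_{-r}$, and the assignment
$x^t$ into $x^{-t}$. The resulting rule is again bilaterally efficient and
weakly \sd-strategyproof, and its function is $(l,r)\mapsto-\tau(-r,-l)$. This
is only a change of notation and assumes no symmetry of $f$.

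The next lemma restricts how the outcome can move when a window is shortened.

\begin{lemma}\label{lem:step}
Let $(l,r)$ be a window with $l<r$, and put $t=\tau(l,r)$, $u=\tau(l+1,r)$ and
$v=\tau(l,r-1)$. Then
\begin{enumerate}
\item[(i)] $t=u$ or $t+u<2(l+1)$;
\item[(ii)] $t=v$ or $t+v>2(r-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (ii) is the mirror image of (i), so we prove (i). Exchange the objects in
positions $c$ and $c+1$ of $L_l$ to obtain
\[
L':\quad o_{l+c},\dots,o_{l+2},o_{l+c+1}\ \big|\
o_{l+1},o_{l+c+2},\dots,o_{l+2c}.
\]
For the window $(l+1,r)$, the order $L'$ fits and $M_r$ is sorted. By
Lemma~\ref{lem:window},
\[
f(L_l,M_r)=x^t\qquad\text{and}\qquad f(L',M_r)=x^u.
\]
Assume $t\ne u$, so that $x^t\ne x^u$. If $t>u$, then by
Observation~\ref{obs:mono} for $(l,r)$, agent~1 with true order $L_l$ gains by
reporting $L'$. If $l+1\le t<u$, then by Observation~\ref{obs:mono} for
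$(l+1,r)$, agent~1 with true order $L'$ gains by reporting $L_l$. Therefore
$l\le t<l+1$.

It follows that $x^t$ contains the first $c-1$ objects of $L'$ completely and
splits its last unit between the next two. So for each $k\ne c$, it places the
largest possible amount $\min(k,c)$ on the $k$ best objects of $L'$. On the top
set $T'=\{o_{l+2},\dots,o_{l+c+1}\}$ of $L'$ we have
\[
x^t(T')=c-(l+1-t)\qquad\text{and}\qquad x^u(T')=c-(u-l-1).
\]
If $t+u\ge2(l+1)$, then $x^t(T')\ge x^u(T')$. Agent~1 with true order $L'$
would then strictly \sd-prefer $x^t$ to $x^u$ and gain by reporting $L_l$.
Hence $t+u<2(l+1)$.
\end{proof}

We can now find a longest window whose outcome lies close to one of its ends.
The idea is to start from the smallest concession that either agent makes
anywhere on the circle.

\begin{lemma}\label{lem:end}
There are an integer $l$ and a number $0\le\delta<\frac12$ such that
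$\tau(l,l+c)=l+\delta$ or $\tau(l,l+c)=l+c-\delta$.
\end{lemma}

\begin{proof}
Let
\[
\delta=\min_{j\in\mathbb Z}\ \min\{\tau(j,j+1)-j,\ \ j+1-\tau(j,j+1)\}.
\]
The minimum exists by periodicity, and $0\le\delta\le\frac12$. We claim that
\begin{align}
\tau(l,l+1)=l+\delta&\ \Longrightarrow\
\tau(l,r)=l+\delta\ \text{ for all } r\in\{l+1,\dots,l+c\},\label{eq:left}\\
\tau(r-1,r)=r-\delta&\ \Longrightarrow\
\tau(l,r)=r-\delta\ \text{ for all } l\in\{r-c,\dots,r-1\}.\label{eq:right}
\end{align}
The mirror symmetry preserves $\delta$, so it suffices to prove
\eqref{eq:left}. By rotating the labels, we may take $l=0$.

Suppose that $\tau(0,1)=\delta$ and that $r\in\{2,\dots,c\}$ is the first index
with $t=\tau(0,r)\ne\delta$. Lemma~\ref{lem:step}(ii) gives $t>2(r-1)-\delta$.
As $t\le r$, we get $r<2+\delta$. Hence $r=2$ and $t>2-\delta$. Since
$\tau(1,2)\ge1$, we have $t+\tau(1,2)>2$, and Lemma~\ref{lem:step}(i) gives
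$\tau(1,2)=t$. But then $2-\tau(1,2)<\delta$, contrary to the definition of
$\delta$. This proves the claim.

If $\delta=\frac12$, then $\tau(j,j+1)=j+\frac12$ for all $j$. Because $c\ge2$,
\eqref{eq:left} gives $\tau(0,2)=\frac12$ while \eqref{eq:right} gives
$\tau(0,2)=\frac32$. So $\delta<\frac12$. The lemma follows by applying
\eqref{eq:left} or \eqref{eq:right} to a window that attains the minimum.
\end{proof}

To handle more agents, we embed a small problem in a large one. Let $c\ge1$ and
$2\le k\le n$. Partition $O$ into a set $X$ of $kc$ objects and sets
$O_{k+1},\dots,O_n$ of $c$ objects each. Fix a base order that lists these sets
in the sequence $X,O_{k+1},\dots,O_n$. Call a profile \emph{$k$-padded} if each
agent $i\le k$ reports the base order with $X$ reordered arbitrarily, and each
agent $i>k$ reports the base order with $O_i$ moved to the top.

\begin{lemma}\label{lem:pad}
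At a $k$-padded profile, every bilaterally efficient assignment gives all of
$O_i$ to agent $i$ for each $i>k$, and so divides $X$ among agents $1,\dots,k$.
\end{lemma}

\begin{proof}
Otherwise, let $i>k$ be the largest agent who does not receive all of $O_i$.
Some agent $j\ne i$ holds part of an object $a\in O_i$, and $i$ holds part of
an object $b\notin O_i$. The agents after $i$ receive exactly their own sets.
So $j<i$, and $b$ precedes $O_i$ in the base order. Then $a\succ_i b$ and
$b\succ_j a$, which violates bilateral efficiency.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ete}]
Let $f$ be bilaterally efficient and weakly \sd-strategyproof. By
Lemma~\ref{lem:pad}, restricting $f$ to $2$-padded profiles defines a two-agent
rule $g$ on $X$ with the same two properties. By Lemma~\ref{lem:end}, after
mirroring and rotating if necessary, we have $g(L_0,M_c)=x^\delta$ with
$0\le\delta<\frac12$. Here
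\begin{align*}
L_0&:\quad o_c,\dots,o_1\ \big|\ o_{c+1},\dots,o_{2c},\\
M_c&:\quad o_1,\dots,o_c\ \big|\ o_{2c},\dots,o_{c+1},
\end{align*}
and $x^\delta$ consists of $1-\delta$ of $o_1$, all of $o_2,\dots,o_c$, and
$\delta$ of $o_{c+1}$. If $U_k$ denotes the set of the $k$ best objects of
$M_c$, then
\begin{equation}\label{eq:half}
x^\delta(U_k)=\min(k,c)-\delta>\frac k2\qquad\text{for } 1\le k\le 2c-1.
\end{equation}

Suppose that $f$ treats equals equally. Then $g(M_c,M_c)$ gives each of the two
agents half of every object in $X$. By \eqref{eq:half}, agent~1 obtains a
strict \sd{} improvement at this profile by reporting $L_0$, a contradiction.
\end{proof}

Equal treatment of equals entered only in the last step. The profile found
before that step is itself very unfair.

\begin{theorem}\label{th:envy}
Let $n\ge2$ and $c\ge2$, and let $f$ be bilaterally efficient and weakly
\sd-strategyproof. There is a profile at which two agents $i,j$ have the same
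top set $T$ and the outcome $p$ satisfies
\[
p(i)(T)>c-\tfrac12,\qquad p(j)(T)<\tfrac12,\qquad p(i)\succ_j^{\sd}p(j).
\]
In particular, $f$ is neither weakly \sd{} envy-free nor $\alpha$-\sd{}
envy-free for any $\alpha\ge1/(2c-1)$.
\end{theorem}

\begin{proof}
Take the $2$-padded profile corresponding to $(L_0,M_c)$ in the previous proof.
Agents~1 and~2 both have the top set $T=\{o_1,\dots,o_c\}$, of which they
receive $c-\delta$ and $\delta$ units, respectively. By \eqref{eq:half},
agent~1 receives more of $U_k$ than agent~2 for each $k<2c$. Both receive $c$
units of every larger upper contour set of agent~2. Hence
$p(1)\succ_2^{\sd}p(2)$. Finally, $\delta<\frac12$ gives
$\delta/(c-\delta)<1/(2c-1)$.
\end{proof}

Next we apply the cloning argument of \citet{Aziz14} to single-unit demands.

\begin{theorem}\label{th:group}
Let $c=1$ and $n\ge4$. No rule satisfies equal treatment of equals, bilateral
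efficiency and weak \sd{} group-strategyproofness. This holds even if the only
coalitions considered are pairs of agents who have the same true order and make
the same misreport.
\end{theorem}

\begin{proof}
Suppose that $f$ is such a rule, and consider $4$-padded profiles, so that
$|X|=4$. Given orders $R,R'$ on $X$, let agents~1 and~2 report $R$ on $X$ and
agents~3 and~4 report $R'$. Let $p$ be the outcome. By Lemma~\ref{lem:pad}, the
vectors $p(1)+p(2)$ and $p(3)+p(4)$ form an assignment of $X$ to two agents who
receive two objects each. Call this assignment $g(R,R')$.

By equal treatment of equals, each of the four agents receives exactly half of
the total of his pair. A violation of bilateral efficiency by $g$ would
therefore be a violation by $f$ for agents~1 and~3. Likewise, a strict \sd{}
improvement from misreporting under $g$ would be a strict \sd{} improvement for
both members of one pair under $f$. If $R=R'$, all four agents receive the same
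allocation, so $g$ treats equals equally. Thus $g$ contradicts
Theorem~\ref{th:ete}.
\end{proof}

Theorem~\ref{th:envy} exhibits one profile at which one agent is strongly
favoured. With two agents and enough objects, the same agent has an advantage
against every report of the other. Call an agent in a two-agent problem a
\emph{near-dictator} if the following holds. For every order of the other agent
and every set $T$ of $c$ objects, he has a report that gives him $c-1$ objects
of $T$ with certainty and the remaining one with positive probability.

\begin{theorem}\label{th:dictator}
Let $n=2$ and $c\ge4$. Every bilaterally efficient and weakly
\sd-strategyproof rule has a near-dictator.
\end{theorem}

\begin{proof}
For a given labelling, say that agent~1 \emph{leads} if $\tau(l,r)<l+1$ for all
windows, and that agent~2 \emph{leads} if $\tau(l,r)>r-1$ for all windows. The
two inequalities exclude each other on any window with $r=l+2$.

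\emph{Step 1: under each labelling, some agent leads.}
By Lemma~\ref{lem:end} and the mirror symmetry, we may assume that
$t=\tau(l,l+c)<l+1$ for some $l$. Put $u=\tau(l+1,l+c)$ and
$w=\tau(l+1,l+c+1)$. Since $u\ge l+1>t$, Lemma~\ref{lem:step}(i) gives
$u<2(l+1)-t\le l+2$. If $w\ne u$, then Lemma~\ref{lem:step}(ii) gives
\[
w>2(l+c)-u>l+2c-2\ge l+c+1,
\]
which is impossible. So $w=u<l+2$. By induction and periodicity,
$\tau(l,l+c)<l+1$ holds for every $l$. Moreover, as $\tau(l,r-1)\le r-1$,
Lemma~\ref{lem:step}(ii) implies $\tau(l,r-1)\le\tau(l,r)$ for every window
with $l<r$. Hence agent~1 leads.

\emph{Step 2: the same agent leads under all labellings.}
Transpositions of consecutive labels generate all permutations, so it suffices
to exchange the labels of $o_j$ and $o_{j+1}$. Consider the window $(j-3,j-1)$.
Its block $S=\{o_j,\dots,o_{j+c-3}\}$ contains both objects because $c\ge4$.
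The relabelling changes $L_{j-3}$ and $M_{j-1}$ only within $S$, so the new
profile is admissible for this window under the old labelling. The allocations
$x^t$ with $j-3\le t\le j-1$ are unchanged, since they equal $1$ on $S$. By
Lemma~\ref{lem:window}, $\tau(j-3,j-1)$ has the same value under both
labellings. This value determines who leads.

\emph{Step 3: the leading agent is a near-dictator.}
By the mirror symmetry, assume that agent~1 leads. Let $\succ_2$ be any order,
let $T_2$ be its top set, and let $T$ be any set of $c$ objects. Put
$k=|T\cap T_2|$. Choose a labelling in which
\begin{itemize}
\item $o_1,\dots,o_k$ are the objects of $T\cap T_2$, from best to worst under
$\succ_2$;
\item $o_{k+1},\dots,o_c$ are the objects of $T\setminus T_2$;
\item $o_{c+1},\dots,o_{c+k}$ are the objects outside $T\cup T_2$, from worst
to best under $\succ_2$;
\item $o_{c+k+1},\dots,o_{2c}$ are the objects of $T_2\setminus T$.
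\end{itemize}
Then $\succ_2$ fits the window $(0,k)$. So $f(L_0,\succ_2)=x^t$ with
$t=\tau(0,k)<1$. This allocation contains all of $o_2,\dots,o_c$ and the
fraction $1-t>0$ of $o_1$.
\end{proof}

No axiom in Theorem~\ref{th:ete} is redundant, as standard rules show
\citep[see][]{Koji09,Aziz14}. The priority rule, in which agents take their $c$
best remaining objects in a fixed sequence, is \sd-efficient and
\sd-strategyproof. Choosing the sequence uniformly at random gives an
anonymous, \sd-strategyproof rule that is ex post efficient, meaning that it
randomizes over \sd-efficient deterministic assignments. The one-at-a-time
extension of $PS$ is \sd-efficient and \sd{} envy-free. The condition $c\ge2$
is necessary because of $PS$.

\section{Concession priority}

We now show how close a two-agent rule can come to the fairness properties
excluded above. Throughout this section $n=2$ and $c\ge2$. Fix positive numbers
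$\varepsilon$ and $\beta$ with
\[
\varepsilon/c<\beta<\varepsilon<\tfrac12.
\]
Given the reports, let $T$ be the top set of agent~1. Let $a$ be agent~2's best
object in $T$, and let $b$ be her worst object outside $T$. The
\emph{concession priority} rule (\cp) gives agent~1 the following allocation
and agent~2 the rest.
\begin{enumerate}
\item[(a)] If the reports are identical, he receives $1-\beta$ of each object
in $T$ and $\beta$ of each other object.
\item[(b)] If the reports differ and $a\succ_2 b$, he receives all of
$T\setminus\{a\}$, together with $1-\varepsilon$ of $a$ and $\varepsilon$ of
$b$.
\item[(c)] If the reports differ and $b\succ_2 a$, he receives $T$.
\end{enumerate}
In case (c), both agents receive their top sets. The rule is plainly neutral.
The other parts of the next theorem are proved in the three subsections below.

\begin{theorem}\label{th:cp}
For $n=2$ and $c\ge2$, \cp{} is neutral, $\frac{\varepsilon}{c-\varepsilon}$-\sd{}
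envy-free, weakly \sd-strategyproof and \sd-efficient. When the reports are
identical, the agents' probabilities for each object differ by $1-2\beta$.
\end{theorem}

We use two facts about agent~2.

\begin{lemma}\label{lem:cp}
Suppose that the reports differ, and let $y$ be agent~2's allocation under \cp.
\begin{enumerate}
\item[(i)] Let $o$ be her best object. Then $y(o)=\varepsilon$ if $o\in T$, and
$y(o)=1$ otherwise.
\item[(ii)] We have $y\succsim_2^{\sd}y'$ for every allocation $y'$ with
$y'(T)\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $o\in T$, then $o=a$ and case (b) applies. If $o\notin T$, then $o\ne b$
because $c\ge2$. This proves (i).

Part (ii) is immediate in case (c). In case (b), let $U$ be an upper contour
set of $\succ_2$. If $a\notin U$, then $U$ avoids $T\cup\{b\}$ and $y(U)=|U|$.
If $a\in U$ and $b\notin U$, then $y(U)=|U\setminus T|+\varepsilon$. If
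$b\in U$, then $U$ contains $a$ and all of $O\setminus T$, so $y(U)=c$. In each
case $y(U)\ge y'(U)$.
\end{proof}

\subsection{Fairness}

The statement about identical reports follows directly from case (a). It
remains to bound envy.

\begin{proposition}
\cp{} is $\alpha$-\sd{} envy-free for $\alpha=\varepsilon/(c-\varepsilon)$.
\end{proposition}

\begin{proof}
Let $p$ be the outcome. In case (a), all its entries lie in $[\beta,1-\beta]$,
and $\beta/(1-\beta)>\alpha$ because $\beta>\varepsilon/c$. In case (c) there
is no envy. Consider case (b).

Let $U$ be an upper contour set of agent~2. If $b\in U$, then $p(2)(U)=c$. If
$b\notin U$, then $p(1)(U)\le c-\varepsilon$, while $p(2)(U)\ge\varepsilon$ by
Lemma~\ref{lem:cp}(i).

Let $U$ be an upper contour set of agent~1. If $U\subseteq T$, then
$p(1)(U)\ge1-\varepsilon>\varepsilon\ge p(2)(U)$. If $U\supseteq T$, then
$p(1)(U)\ge c-\varepsilon>\frac34c\ge\alpha\,p(2)(U)$, since $\alpha<\frac13$.
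\end{proof}

\subsection{Strategyproofness}

\begin{proposition}
\cp{} is weakly \sd-strategyproof.
\end{proposition}

\begin{proof}
Let $T$ be the top set of agent~1 at the truthful profile. A misreport is not a
strict \sd{} improvement if it lowers the agent's share of some true upper
contour set.

First suppose that the true orders are identical, with best object $o$. Agent~1
receives $1-\beta$ of $o$. By Lemma~\ref{lem:cp}(i), any misreport gives him at
most $1-\varepsilon<1-\beta$ of $o$. Agent~2 receives $c\beta>\varepsilon$
units of her top set $T$, and any misreport gives her at most $\varepsilon$
units of it.

Now suppose that the true orders differ. Agent~1 receives at least
$c-\varepsilon$ units of $T$. If he copies agent~2's order, he receives at most
$c(1-\beta)<c-\varepsilon$ units of $T$. Any other misreport with top set $T$
leaves the outcome unchanged. Any other misreport with a different top set
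gives him at most $c-1+\varepsilon<c-\varepsilon$ units of $T$.

If agent~2 copies agent~1's order, then by Lemma~\ref{lem:cp}(i) her share of
her best object falls, either from $\varepsilon$ to $\beta$ or from $1$ to
$1-\beta$. Any other misreport gives her at most $\varepsilon$ units of $T$,
and is not a strict improvement by Lemma~\ref{lem:cp}(ii).
\end{proof}

\subsection{Efficiency}

\begin{proposition}
\cp{} is \sd-efficient.
\end{proposition}

\begin{proof}
Let $p$ be the outcome, and let $q$ be an assignment with
$q(i)\succsim_i^{\sd}p(i)$ for $i=1,2$. We show that $q=p$.

If the orders are identical, the agents' shares of each upper contour set $U$
sum to $|U|$ under both $p$ and $q$. Neither share is smaller under $q$, so
both are unchanged, and $q=p$.

If the orders differ, then $q(1)(T)\ge p(1)(T)\ge c-\varepsilon$, and so
$q(2)(T)\le\varepsilon$. Lemma~\ref{lem:cp}(ii) gives
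$p(2)\succsim_2^{\sd}q(2)$. By antisymmetry $q(2)=p(2)$, and again $q=p$.
\end{proof}

Letting $\beta$ and $\varepsilon$ approach $\frac12$, and comparing with
Theorems~\ref{th:ete} and~\ref{th:envy}, gives the exact thresholds.

\begin{corollary}
Let $n=2$, $c\ge2$, $0<\alpha\le1$ and $\eta\ge0$. Among the \sd-efficient and
weakly \sd-strategyproof rules,
\begin{enumerate}
\item[(i)] some rule is $\alpha$-\sd{} envy-free if and only if
$\alpha<1/(2c-1)$;
\item[(ii)] some rule always gives agents with identical reports probabilities
that differ by at most $\eta$ for each object if and only if $\eta>0$.
\end{enumerate}
\end{corollary}

\section{Conclusions}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & Fairness & Efficiency & Strategyproofness\\
\midrule
\multicolumn{4}{l}{\emph{Multi-unit demands}}\\
\citet{Koji09} & \sd{} envy-freeness & \sd & weak \sd\\
\citet{Aziz14} & anonymity and neutrality & \sd & weak \sd\\
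\citet{AzKa17} & equal treatment of equals & \sd & \sd\\
Theorem~\ref{th:ete} & equal treatment of equals & bilateral & weak \sd\\
Theorem~\ref{th:envy} & weak \sd{} envy-freeness & bilateral & weak \sd\\
Theorem~\ref{th:envy} & $\frac1{2c-1}$-\sd{} envy-freeness & bilateral
 & weak \sd\\
\midrule
\multicolumn{4}{l}{\emph{Single-unit demands, $n\ge4$}}\\
\citet{Aziz14} & anonymity and neutrality & \sd & weak \sd{} group\\
Theorem~\ref{th:group} & equal treatment of equals & bilateral
 & weak \sd{} group\\
\bottomrule
\end{tabular}
\caption{Each row lists requirements that no rule satisfies together.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} sets our impossibilities beside those they strengthen.
Neutrality is needed in neither theorem of \citet{Aziz14}. Under multi-unit
demands, a designer who insists on \sd-efficiency and weak
\sd-strategyproofness must sometimes treat identical agents differently. With
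two agents this difference can be made arbitrarily small, but there is always a
profile with severe envy.

Some questions remain. We do not know the best achievable envy factor for three
or more agents, where we have proved only the upper bound. We also do not know
whether Theorem~\ref{th:dictator} holds for $c\in\{2,3\}$. Finally, our
arguments rely on bilateral efficiency, so they do not settle the question of
\citet{Aziz14} whether ex post efficiency is compatible with \sd{}
envy-freeness and weak \sd-strategyproofness.

\begin{thebibliography}{9}

\bibitem[Aziz(2014)]{Aziz14}
H.~Aziz.
\newblock Random assignment with multi-unit demands.
\newblock arXiv:1401.7700, 2014.

\bibitem[Aziz and Kasajima(2017)]{AzKa17}
H.~Aziz and Y.~Kasajima.
\newblock Impossibilities for probabilistic assignment.
\newblock \emph{Social Choice and Welfare}, 49:255--275, 2017.

\bibitem[Bade(2016)]{Bade16}
S.~Bade.
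\newblock Fairness and group-strategyproofness clash in assignment problems.
\newblock \emph{Journal of Economic Theory}, 165:257--262, 2016.

\bibitem[Bogomolnaia and Moulin(2001)]{BoMo01}
A.~Bogomolnaia and H.~Moulin.
\newblock A new solution to the random assignment problem.
\newblock \emph{Journal of Economic Theory}, 100(2):295--328, 2001.

\bibitem[Brandl et~al.(2018)]{BBEG18}
F.~Brandl, F.~Brandt, M.~Eberl, and C.~Geist.
\newblock Proving the incompatibility of efficiency and strategyproofness via
SMT solving.
\newblock \emph{Journal of the ACM}, 65(2), 2018.

\bibitem[Brandt(2026)]{Bran26}
F.~Brandt.
\newblock The power of small coalitions in efficient and strategyproof social
choice.
\newblock arXiv:2612.47219, 2026.

\bibitem[Kojima(2009)]{Koji09}
F.~Kojima.
\newblock Random assignment of multiple indivisible objects.
\newblock \emph{Mathematical Social Sciences}, 57(1):134--142, 2009.

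\bibitem[Schummer and Vohra(2002)]{ScVo02}
J.~Schummer and R.~V. Vohra.
\newblock Strategy-proof location on a network.
\newblock \emph{Journal of Economic Theory}, 104(2):405--428, 2002.

\bibitem[Zhang(2019)]{Zhan19}
J.~Zhang.
\newblock Efficient and fair assignment mechanisms are strongly group
manipulable.
\newblock \emph{Journal of Economic Theory}, 180:167--177, 2019.

\end{thebibliography}

\end{document}
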